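\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\is}{\textsc{max independent set}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathcal{G}}
\let\le\leqslant
\let\ge\geqslant

\title{\textbf{A short analysis of a best-first branch-and-bound algorithm for \is{} in the $\GG(n,p)$ model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the best-first branch-and-bound algorithm for \is{} that evaluates a partial solution by its size plus the number of undecided vertices. Bourgeois, Catellier, Denat and Paschos showed that its average complexity in $\GG(n,p)$ is subexponential when $np\to0$ or $np\to\infty$. For constant $np=k$ they gave an exponential upper bound whose base is at most $1.867$ and tends to~$1$ as $k\to0$ or $k\to\infty$. We derive these results from three estimates of a few lines each. One of them is deterministic and improves the constant: on every graph of order~$n$ the algorithm visits at most $(n+1)\varphi^n$ nodes, where $\varphi=1.618\ldots$ is the golden ratio.
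\end{abstract}

\section{Introduction}

A set of vertices of a graph $G(V,E)$ is \emph{independent} if it contains no edge, and \is{} asks for such a set of largest size. The problem is \textbf{NP}-hard~\cite{karp}, and elaborate branching algorithms solve it in time $O(1.2^n)$~\cite{xn}. This paper is about a much plainer method: branch-and-bound with a fixed order of the vertices and the most optimistic evaluation function. Bourgeois, Catellier, Denat and Paschos~\cite{bcdp} bounded its average complexity in the random graph $\GG(n,p)$ in each of the regimes $np\to\infty$, $np\to0$ and $np$ constant. In the last and hardest regime their bound is $O(1.867^n)$.

\medskip
\noindent
\textbf{Our contribution.} We give a short, self-contained proof of these bounds. The main observation is that no probability is needed to get below $1.867^n$. A node at level~$i$ of the search tree is visited only if its partial solution is within $n-i$ of the optimum of the graph on the first~$i$ vertices, and a Fibonacci induction bounds the number of such solutions by $\varphi^{i+(n-i)}=\varphi^n$, where $\varphi=(1+\sqrt5)/2$. Randomness is then needed only for very small and very large values of~$np$, and in each case a single sum suffices.

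\section{Preliminaries}

Fix an order $v_1,\dots,v_n$ of the vertices and put $V_i=\{v_1,\dots,v_i\}$. A \emph{node} at level~$i$ of the search tree is a pair $(S,i)$ in which $S\subseteq V_i$ is independent. The root is $(\emptyset,0)$. For $i<n$, the children of $(S,i)$ are $(S,i+1)$ and, if $S\cup\{v_{i+1}\}$ is independent, $(S\cup\{v_{i+1}\},i+1)$. The \emph{potential} of a node is
\[
u(S,i)=|S|+n-i .
\]
It never increases from a node to a child.

\emph{Exhaustive search} visits all the nodes. \emph{Branch-and-bound} keeps a pool of nodes, which at first contains only the root. At each step it \emph{visits} a node of largest potential in the pool, with ties broken arbitrarily. If this node is at level~$n$, the algorithm returns it and stops; otherwise it replaces the node by its children. A step takes time polynomial in~$n$, so we measure complexity by the number of visited nodes. In $\GG(n,p)$ the $\binom n2$ possible edges are present independently, each with probability~$p$, and the order of the vertices is fixed beforehand.

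The only earlier analysis of this algorithm that we know is that of~\cite{bcdp}. It uses Tur\'an's theorem and a conditioning lemma to reduce the problem to the tail of the number of edges. It then treats small and large potentials separately, by Chernoff and entropy bounds and by asymptotics of Lambert's function, and it obtains $1.867$ by solving a family of max--min problems numerically. We use none of these steps. We do keep three ideas from~\cite{bcdp}: visited nodes have potential at least the optimum, a graph with few edges has a large optimum, and for large~$np$ it is enough to count independent sets.

The last count goes back to the study of backtracking, see Wilf~\cite{wilf}; Banderier et al.~\cite{bhrv} give precise asymptotics for fixed~$p$. The induction in Lemma~\ref{golden} adapts the textbook Fibonacci analysis of a different algorithm, one that never branches on an isolated vertex~\cite{wilf}. The lemma is also a weak form of a theorem of Zykov~\cite{zykov} (see \cite[Theorem~3.2]{gm}), which we do not need. Our average-case lower bound is similar in outline to that of Denat, Harutyunyan and Paschos~\cite{dhp} for \textsc{min dominating set}.

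\medskip
\noindent
\textbf{Our results.} For the branch-and-bound algorithm just described we prove the following.
\begin{itemize}
\item For all $n\ge1$ and $0<p\le1$, its average complexity is at most $(n+1)\gamma(np)^n$, where
\begin{equation}\label{gamma}
\gamma(k)=\min\left\{\varphi,\ e^{\sqrt{2k}},\ e^{(4+\ln^2k)/(2k)}\right\}.
\end{equation}
This is Theorem~\ref{main}. It gives the main result of~\cite{bcdp} (Theorems~3 and~4 there, together with the case $np\to\infty$), with a smaller constant.
\item For constant $np>0$, its average complexity is exponential (Theorem~\ref{lower}). This is announced in~\cite{bcdp}, where lower bounds are derived only for exhaustive search.
\end{itemize}
The proofs do not depend on any of the remarks. Remarks~\ref{curve} and~\ref{table} compare our bounds with the function optimized in~\cite{bcdp} and correct four of the values tabulated there.

\medskip
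\noindent
\textbf{Notations.} We write $m=|E|$, $k=np$ and $G_i=G[V_i]$. The size of a maximum independent set is $\alpha(G)$, and $N[v]$ consists of~$v$ and its neighbours. The number of nodes that branch-and-bound visits at level~$i$ is~$T_i$. Its complexity is $T(G)=T_0+\dots+T_n$, and $\TT(n,p)$ is the expectation of $T(G)$ in $\GG(n,p)$. \emph{Subexponential} means $e^{o(n)}$.

\section{Exhaustive search: counting feasible nodes}

\begin{proposition}\label{dense}
The expected number of independent sets in $\GG(n,p)$, $p>0$, is at most $e^{n(4+\ln^2k)/(2k)}$.
\end{proposition}

\begin{proof}
A set of $s$ vertices is independent with probability $(1-p)^{\binom s2}\le e^{ps/2-ps^2/2}$. For any real~$w$, expanding $(ps-w)^2\ge0$ gives $ps^2/2\ge ws-w^2/(2p)$. So the expectation is at most
\begin{equation}\label{tangent}
e^{w^2/(2p)}\sum_{s=0}^n\binom ns e^{(p/2-w)s}
=\left(e^{w^2/(2k)}\left(1+e^{p/2-w}\right)\right)^n .
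\end{equation}
Take $w=\ln k$. Then $1+e^{p/2-w}\le1+2/k\le e^{2/k}$.
\end{proof}

The nodes of one level are distinct independent sets of~$G$. Hence the same bound holds for their expected number, and in particular for $\EE[T_i]$. Both algorithms are therefore subexponential on average when $np\to\infty$.

\section{Branch-and-bound: pruning by potentials}

We first record which nodes the best-first rule visits.

\begin{lemma}\label{visit}
Every visited node has potential at least $\alpha(G)$. Every node of potential greater than $\alpha(G)$ is visited.
\end{lemma}

\begin{proof}
As long as a node is unvisited, the pool contains it or one of its ancestors, and so contains a node of at least the same potential. Applied to $(S^*,n)$, where $S^*$ is a maximum independent set, this gives the first claim. It also gives the second, because the node chosen at the last step is at level~$n$ and so has potential at most $\alpha(G)$.
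\end{proof}

\subsection{The basic bound, for every graph}

For a graph $F$ and an integer~$d$, let $I(F,d)$ be the number of independent sets of~$F$ of size at least $\alpha(F)-d$.

\begin{lemma}\label{golden}
If $F$ has $h$ vertices, then $I(F,d)\le\varphi^{h+d}$ for every integer~$d$.
\end{lemma}

\begin{proof}
We use induction on~$h$. If $h=0$, then $I(F,d)$ is $1$ for $d\ge0$ and $0$ for $d<0$. Otherwise pick a vertex~$v$, and count first the sets that avoid~$v$ and then those that contain it.

If $v$ is isolated, then $\alpha(F-v)=\alpha(F)-1$, so
\[
I(F,d)=I(F-v,\,d-1)+I(F-v,\,d).
\]
If $v$ has a neighbour, then $F-N[v]$ has at most $h-2$ vertices. Since $\alpha(F-v)\le\alpha(F)$ and $\alpha(F-N[v])\le\alpha(F)-1$,
\[
I(F,d)\le I(F-v,\,d)+I(F-N[v],\,d).
\]
In both cases $I(F,d)\le\varphi^{h+d-1}+\varphi^{h+d-2}=\varphi^{h+d}$.
\end{proof}

\begin{theorem}\label{worst}
For every graph $G$ of order~$n$ and every level~$i$, we have $T_i\le\varphi^n$. Hence $T(G)\le(n+1)\varphi^n$.
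\end{theorem}

\begin{proof}
By Lemma~\ref{visit}, a visited node $(S,i)$ has $|S|\ge\alpha(G)-(n-i)\ge\alpha(G_i)-(n-i)$. So $T_i\le I(G_i,n-i)\le\varphi^n$ by Lemma~\ref{golden}.
\end{proof}

\subsection{Average complexity for small $np$}

\begin{proposition}\label{sparse}
In $\GG(n,p)$ we have $\EE[T_i]\le e^{n\sqrt{2k}}$ at every level~$i$.
\end{proposition}

\begin{proof}
Deleting one end of each edge shows that $\alpha(G)\ge n-m$. At most $\binom ir\le n^r/r!$ nodes of level~$i$ omit exactly $r$ vertices of~$V_i$. They have potential $n-r$, so by Lemma~\ref{visit} they are visited only if $m\ge r$. A union bound over the sets of $r$ possible edges gives $\PP(m\ge r)\le(pn^2/2)^r/r!$. With $z=n\sqrt{k/2}$, it follows that
\[
\EE[T_i]\le\sum_{r\ge0}\frac{n^r}{r!}\cdot\frac{(kn/2)^r}{r!}
=\sum_{r\ge0}\left(\frac{z^r}{r!}\right)^2
\le\Bigg(\sum_{r\ge0}\frac{z^r}{r!}\Bigg)^2=e^{n\sqrt{2k}} .\qedhere
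\]
\end{proof}

\subsection{Average complexity for all values of $np$}

\begin{theorem}\label{main}
Let $\gamma$ be given by~\eqref{gamma}. For all $n\ge1$ and $0<p\le1$,
\[
\TT(n,p)\le(n+1)\,\gamma(np)^n .
\]
Moreover:
\begin{itemize}
\item $\gamma(k)\le\varphi<1.619$ for every $k>0$;
\item $\gamma(k)\to1$ as $k\to0$ and as $k\to\infty$.
\end{itemize}
In particular, $\TT(n,p)$ is subexponential whenever $np\to0$ or $np\to\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{worst} and Propositions~\ref{dense} and~\ref{sparse} give $\EE[T_i]\le\gamma(np)^n$ at each of the $n+1$ levels. The other statements are immediate from~\eqref{gamma}.
\end{proof}

For fixed~$k$ and large~$n$, the factor $n+1$ and the cost of a step can be absorbed into the base. Indeed $\gamma(k)>1$, so the average running time is at most $(\gamma(k)^{1.01})^n$. This base is below $1.63$ and has the same two limits.

\begin{remark}\label{curve}
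The shorter proof loses nothing at any value of~$k$. Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. The argument of~\cite{bcdp} yields the base $e^{\Gamma(k)}$, where
\[
\Gamma(k)=\max_{0<x<1}\min\{\psi(x),M(x)\},\qquad \psi(x)=H(x)-kx^2/2 .
\]
Here, with $y=1/x-1$, we have $M(x)=\ln2-\frac12\left(y\ln(y/k)-y+k\right)$ for $y>k$. For $y\le k$ the tail bound on~$m$ does not apply, and $M(x)=\ln2$.

If $k\ge2$, then $\psi'(1/(k+1))=\ln k-k/(k+1)>0$. So the concave function~$\psi$ has its maximum at a point $x_0>1/(k+1)$, and $\Gamma(k)=\psi(x_0)$. With $w=kx_0=\ln((1-x_0)/x_0)$, the bound~\eqref{tangent} is at most $e^{k/2}e^{n\psi(x_0)}$, which has the same base.

If $k<2$, take $y=\sqrt k$ and $z=1-x<3/5$. Then $M(x)\ge\ln2-1/(2e)>\ln\varphi$ and $\psi(x)=H(z)-z^2/2$. This concave function of~$z$ vanishes at~$0$, exceeds $1/2$ at $1/4$, and exceeds $0.49>\ln\varphi$ at $3/5$. So $\psi(x)>\ln\varphi$ if $z\ge1/4$, and $\psi(x)\ge2z\ge\sqrt2\,z/(1-z)=\sqrt{2k}$ if $z\le1/4$. Thus $\gamma(k)\le e^{\Gamma(k)}$.
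\end{remark}

\subsection{Lower bounds}

Let $\tau(F)=|V(F)|-\alpha(F)$ be the size of a minimum vertex cover of~$F$. It cannot increase when vertices are deleted. As above, $H(x)=-x\ln x-(1-x)\ln(1-x)$.

\begin{theorem}\label{lower}
For every fixed $k>0$ there is $c>1$ such that $\TT(n,k/n)\ge c^n$ for all large~$n$. The same then holds for exhaustive search.
\end{theorem}

\begin{proof}
Write $n=s+r+t$ with nonnegative integers $s,r,t$, and let $S\subseteq V_{s+r}$ have size~$s$. If $S$ is independent and $\tau(G-S)>r$, then $(S,s+r)$ is a node of potential $n-r>\alpha(G)$, which is visited by Lemma~\ref{visit}. The two conditions concern disjoint sets of vertex pairs. So, with $G'$ drawn from $\GG(n-s,p)$,
\begin{equation}\label{low}
\TT(n,p)\ge\binom{s+r}{s}(1-p)^{\binom s2}\,\PP\left(\tau(G')>r\right).
\end{equation}
Choose $\theta\in(0,1)$ with $H(\theta)<k\theta^2/2$; any $\theta$ close enough to~$1$ will do. Let $0<\sigma<1-\theta$, $t=\lfloor\theta n\rfloor$ and $s=\lfloor\sigma n\rfloor$. Then
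\[
\PP\left(\tau(G')\le r\right)=\PP\left(\alpha(G')\ge t\right)\le\binom nt(1-p)^{\binom t2}
=e^{n(H(\theta)-k\theta^2/2+o(1))}\longrightarrow0 .
\]
Since $\binom{s+r}s\ge((n-t)/s)^s$, inequality~\eqref{low} gives
\begin{equation}\label{rate}
L(k):=\liminf_{n\to\infty}\frac{\ln\TT(n,k/n)}n\ge\sigma\ln\frac{1-\theta}{\sigma}-\frac{k\sigma^2}2 .
\end{equation}
The right-hand side is positive for small~$\sigma$.
\end{proof}

\begin{remark}\label{table}
Table~1 of~\cite{bcdp} lists seven numerical values of the base. For $k=10^{-4},10^{-3},10^{-2}$ they are $1.399$, $1.473$, $1.589$, whereas~\eqref{gamma} is below $1.015$, $1.046$, $1.152$. The other four entries are smaller than our bounds, but they are not valid upper bounds.

For $k=10^2,10^3,10^4$, apply~\eqref{rate} with $\theta=0.1$ and $\sigma=3/k,\,4/k,\,6/k$ respectively. This shows that $e^{L(k)}$ exceeds $1.058$, $1.013$, $1.0025$, while the entries are $1.052$, $1.008$, $1.001$.

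For $k=10^{-5}$, apply~\eqref{low} with $s=\lfloor n/3\rfloor$ and $r=\lfloor\rho n\rfloor$, where $\rho=10^{-3}$. For large~$n$, the edges of $G'$ form a matching of size $r+1$ with probability at least
\[
\frac{\left((0.66n)^2p/2\right)^{r+1}}{(r+1)!}\,(1-p)^{\binom{n-s}2},
\]
and in that case $\tau(G')>r$. By $\binom{s+r}s\ge s^r/r!$ and Stirling's formula,
\[
L(k)\ge\rho\ln\frac{(0.66e)^2k}{6\rho^2}-\frac k2>0.0016 .
\]
So $e^{L(k)}>1.0016$, while the entry is $1.0004$.
\end{remark}

\begin{remark}
In the worst case the base $\varphi$ of Theorem~\ref{worst} is optimal. For $0\le r\le(n-2)/2$, let the last $r+2$ vertices form a clique and let the others be isolated, so that $\alpha(G)=n-r-1$. Level $n-r-2$ has $\binom{n-r-2}r$ nodes of potential $n-r$, and all of them are visited. The sum of these binomial coefficients over~$r$ is the $(n-1)$-st Fibonacci number, which is at least $\varphi^{n-3}$. Hence, for $n\ge2$, one of these graphs has $T(G)\ge\varphi^{n-3}/n$.
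\end{remark}

\end{document}
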